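# Compute-Constrained Safety Filters without a Feasibility Margin: Stored Input Profiles under Ball-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that needs $T$ seconds to compute an input acts on an outdated state. The dual leaky integrate-and-fire (LIF) filter of Ogri et al. is certified for linear plants when the control barrier function (CBF) condition holds with a margin proportional to $T$. This paper shows that no margin is needed if each computation may return a time-varying input profile. The setting is a control-affine plant with exact state measurements, a compact convex input set, disturbances in a Euclidean ball, and a compact safe set, where the dynamics and the barrier have locally Lipschitz derivatives. A dual-LIF filter is shown to be recursively feasible, safe, and non-Zeno whenever $2T<H_*$. The horizon $H_*$ is the time at which the solution of a scalar Riccati equation reaches the radius of the largest ball that rolls inside the safe set. For two classes of linear plants, no controller that runs one computation at a time guarantees safety when $2T>H_*$. If each computation returns only one constant input and the barrier data have one more derivative, a latency proportional to the square root of a small positive margin is admissible, and this exponent is optimal.

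## I. Introduction

Control barrier functions (CBFs) turn a state constraint into a constraint on the input, which a safety filter enforces by online optimization [2]. On a processor with limited resources, the optimizer runs intermittently and its result reaches the actuator late. When the input is bounded, the question is how much latency a given barrier can tolerate.

Sampled-data CBF methods answer this question by strengthening the constraint. In [3], it is imposed over a set of possible states. The conditions in [4] add a controller margin proportional to the sampling period, and [5] adjusts the controller and then samples sufficiently fast. Predictor feedback compensates for a delay when the prediction is exact [6]. With disturbances or prediction errors, the predictor-based designs in [7], [8] either certify an enlarged set or add a robustness term whose feasibility must be verified. For discrete-time linear systems with delay, the maximal controlled invariant set can be computed [9]. To our knowledge, these methods do not derive a positive admissible latency from the delay-free robust CBF condition alone.

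Event triggering addresses when the optimizer should run. The closest work is that of Ogri, Owolabi, Fina, Petersen, and Kamalapurkar [1], in which two leaky integrate-and-fire (LIF) states schedule computations of duration $T$ for a linear plant. Their main result [1, Thm. 2] gives safety, completeness, and a bound on the number of computations. It requires
$$(a+b)T<\delta_{\rm feas},\tag{1}$$
where $a,b$ bound the growth of the CBF residual and $\delta_{\rm feas}$ is the uniform slack in the CBF condition. The admissible latency therefore vanishes with $\delta_{\rm feas}$, as does the guaranteed time between computations. The scheduler in [10] also handles latency, using a fallback controller when a new certificate is not obtained in time.

The present paper retains the dual-LIF mechanism and charging profile of [1], but lets a computation return a stored input profile, as in packetized predictive control [11]. The set of states that the disturbance can produce under a stored input is, for some time, more curved than the safe set. It can then touch the boundary at only one point, and the input need only protect that point. Convexity properties of reachable sets are studied in [12], [13]. Uniqueness of the worst case is a classical regularity condition in differential games [14], where strong convexity [15] and delayed information [16] have also been studied. The step taken here is to turn this geometry into infinite-horizon feasibility of a delayed safety filter.

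The main contribution, Theorem 1, replaces (1) by $2T<H_*$, where the explicit horizon $H_*$ does not involve $\delta_{\rm feas}$. The theorem allows $\delta_{\rm feas}=0$ and nonlinear control-affine plants with locally Lipschitz Jacobians. Its barrier regularity and ball-shaped disturbance set are those of [1]. With one more derivative of the barrier data, the CBF inequality is also preserved, with a steeper class-$\mathcal K$ function. Under that smoothness, and with one constant input per computation as in [1], the admissible latency for small margins improves from order $\delta_{\rm feas}$ to order $\sqrt{\delta_{\rm feas}}$. Theorem 2 shows, on specific linear plants, that neither the threshold $H_*/2$ nor the square root can be improved in general.

## II. Problem Formulation

Let $\mathbb B$ denote the closed Euclidean unit ball, and treat gradients as row vectors. The plant is
$$\dot x=F(x,u)+d(t),\qquad F(x,u):=f(x)+g(x)u,\tag{2}$$
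with $x\in\mathbb R^n$ and measurable inputs taking values in $\mathcal U\subset\mathbb R^m$. The plant is called linear if $F(x,u)=Ax+Bu$.

**Assumption 1.** The maps $f,g$ have locally Lipschitz derivatives, and $\mathcal U$ is nonempty, compact, and convex. The admissible disturbances are the measurable signals with values in $\mathcal W:=\bar d\,\mathbb B\subset\mathbb R^n$, where $\bar d\ge0$ is known.

**Assumption 2.** The function $h\in C^1(\mathbb R^n)$ has zero as a regular value, $\mathcal S:=\{h\ge0\}$ is nonempty and compact, and $\nabla h$ is locally Lipschitz near $\mathcal S$. The extended class-$\mathcal K$ function $\alpha$ is locally Lipschitz near $h(\mathcal S)$.

Following [1], introduce the residual and the feasibility margin
$$r(x,u):=-\nabla h(x)F(x,u)-\alpha(h(x))+\bar d\|\nabla h(x)\|,\qquad \delta_{\rm feas}:=\min_{x\in\mathcal S}\max_{u\in\mathcal U}\{-r(x,u)\}.$$

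**Assumption 3.** The function $h$ is a robust CBF, that is, $\delta_{\rm feas}\ge0$.

Assumptions 1–3 are in force throughout. The next assumption is used only where it is named.

**Assumption 4.** The derivatives $\nabla^2h$ and $\alpha'$ exist and are locally Lipschitz near $\mathcal S$ and $h(\mathcal S)$, respectively.

Fix $M,L_r,L_\alpha>0$ such that, on $\mathcal S\times\mathcal U$, we have $\|F\|+\bar d\le M$, the residual is $L_r$-Lipschitz in $x$, and $\alpha(h)\le L_\alpha h$. Set $a:=L_rM$. Every solution of (2) satisfies
$$\tfrac{d}{dt}h(x)\ge-r(x,u)-\alpha(h(x))\quad\text{a.e.}\tag{3}$$
Continuity and (3) give the following continuation property.

**(P)** Suppose $x(t)\in\mathcal S$ and a constant input $v$ is applied just after $t$. If $h(x(t))>0$ or $r(x(t),v)<0$, then the state remains in $\mathcal S$ for a further positive time.

**Definition 1.** An input signal is *safe* on $[t,t']$ from $y\in\mathcal S$ if, for every admissible disturbance, the solution with $x(t)=y$ exists and lies in $\mathcal S$ on $[t,t']$. For $\lambda\in[0,\infty)$, it is *$\lambda$-safe* if each such solution also satisfies $r(x,u)\le\lambda h(x)$ almost everywhere. By convention, $\infty$-safe means safe.

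The inequality $r\le\lambda h$ is the CBF inequality with $\alpha(s)+\lambda s$ in place of $\alpha(s)$.

**Definition 2.** A deterministic controller has *latency $T>0$* if it operates as follows. It chooses finitely or infinitely many initiation times $t_1\ge0$, $t_{k+1}\ge t_k+T$, and the decision to initiate at $t$ depends only on $x|_{[0,t]}$. Before $t_1+T$, the input is read from a signal determined by $x_0$. On $[t_k+T,t_{k+1}+T)$, it is read from a signal determined by $x|_{[0,t_k]}$. An initiation that never occurs is assigned the time $\infty$.

The filter of [1] is of this form with constant signals. The objective is to determine latencies for which such a controller keeps the state in $\mathcal S$ from every $x_0\in\mathcal S$.

The analysis uses two geometric constants. Let $\nu_{\mathcal S}:=-\nabla h^\top/\|\nabla h\|$ be the outward normal on $\partial\mathcal S=\{h=0\}$. By Assumption 2, uniformly over $\bar x\in\partial\mathcal S$,
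$$h(\bar x+e)=-\|\nabla h(\bar x)\|\,\nu_{\mathcal S}(\bar x)^\top e+O(\|e\|^2),$$
and $\|\nabla h(\bar x)\|$ is bounded away from zero. Hence there is a largest $R>0$, the *rolling radius*, such that
$$\bar x-R\,\nu_{\mathcal S}(\bar x)+R\,\mathbb B\subset\mathcal S\qquad\forall\bar x\in\partial\mathcal S.\tag{4}$$
The same expansion and compactness give $\gamma,\rho_0>0$ such that
$$|h(x)|\ge\gamma\operatorname{dist}(x,\partial\mathcal S)\qquad\forall x\in\mathcal O:=\mathcal S+\rho_0\mathbb B.\tag{5}$$

## III. Constraint Tightening

An input selected at a point $y$ will be used at other states. We therefore ask that its residual deteriorate at most quadratically away from $y$. For $\delta,\ell>0$, let
$$\mathcal K^{\delta,\ell}(y):=\{v\in\mathcal U:\ r(x,v)\le-\delta+\ell\|x-y\|^2\ \ \forall x\in\mathcal S\}.\tag{6}$$
Call the pair $(\delta,\ell)$ *admissible* if this set is nonempty for every $y\in\mathcal S$.

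**Proposition 1.**

(i) If $\delta_{\rm feas}>0$, then $\bigl(\delta_{\rm feas}/2,\ L_r^2/(2\delta_{\rm feas})\bigr)$ is admissible.

(ii) Under Assumption 4, there are $\delta_0,\ell_0>0$ such that $(\min\{\delta_{\rm feas},\delta_0\},\ell_0)$ is admissible whenever $\delta_{\rm feas}>0$. These constants depend only on $f,g,h,\alpha$ and on upper bounds for $\bar d$ and $\max_{u\in\mathcal U}\|u\|$.

*Proof.* See Appendix A. ∎

In (ii), the coefficient $\ell_0$ stays bounded as the margin tends to zero. The proof uses a minimax argument and produces an element of (6) from one convex quadratic constraint in $m+1$ variables. For a related use of duality under state uncertainty, see [17].

The zero-margin case will be reached through the auxiliary plants
$$\dot x=F(x,u)+w+d,\qquad (u,w)\in\mathcal U\times\varepsilon\mathbb B,\quad 0<\varepsilon\le1.\tag{7}$$
Their residual is $r(x,u)-\nabla h(x)w$, so their margin is
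$$\min_{x\in\mathcal S}\Bigl[\max_{u\in\mathcal U}\{-r(x,u)\}+\varepsilon\|\nabla h(x)\|\Bigr].$$
This number is positive, because both terms are nonnegative and the first equals $\alpha(h(x))>0$ wherever the second vanishes. The input sets in (7) are uniformly bounded. After decreasing $\delta_0$ and increasing $\ell_0$, we may therefore assume that Proposition 1(ii) holds with the same constants for (2) and for all plants (7).

## IV. Event-Triggered CBF Architecture with Stored Inputs

### A. Reachable-Set Bounds

Let $J:=\partial F/\partial x$. Choose $\sigma_-\le\sigma_+$ and $L_J\ge0$ such that
$$\sigma_-\le\nu^\top J(x,u)\nu\le\sigma_+,\qquad\|J(x,u)-J(x',u)\|\le L_J\|x-x'\|$$
for all $x,x'\in\operatorname{conv}\mathcal S$, $u\in\mathcal U$, and unit vectors $\nu$. With $\mu:=2\sigma_+-\sigma_-$, let $\varrho$ solve
$$\dot\varrho=\bar d+\mu\varrho+L_J\varrho^2,\qquad\varrho(0)=0.\tag{8}$$
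This solution is nondecreasing. Define $H_*\in(0,\infty]$ as the first time at which $\varrho=R$, with $H_*=\infty$ if there is none.

For a linear plant, take $L_J=0$ and let $\sigma_\pm$ be the extreme eigenvalues of $(A+A^\top)/2$. If $\bar d>0$ and $\bar d+\mu R>0$, then
$$H_*=\frac1\mu\ln\Bigl(1+\frac{\mu R}{\bar d}\Bigr),\tag{9}$$
read as $R/\bar d$ when $\mu=0$. This expression does not involve $B$, $\mathcal U$, or $\alpha$.

For the next two lemmas, fix $s<H_*$ and an input that is safe on $[0,s]$ from $y$. Let $\mathcal R\subset\mathcal S$ be the set of states reached at time $s$ under admissible disturbances. It is compact, since the solutions remain in $\mathcal S$ and $\mathcal W$ is compact and convex. Call a unit vector $\nu$ a *normal of $\mathcal R$ at $z$* if $z$ maximizes over $\mathcal R$ a $C^1$ function whose gradient at $z$ is a positive multiple of $\nu^\top$.

**Lemma 1.** If $\nu,\nu'$ are normals of $\mathcal R$ at $z,z'$, respectively, then $\|z-z'\|\le\varrho(s)\|\nu-\nu'\|$.

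*Proof.* See Appendix B. ∎

The next lemma shows that all reachable states with small barrier value lie near a single point. For $H<H_*$, set
$$C_H:=\frac{4R\,\varrho(H)}{\gamma\,(R-\varrho(H))}.$$

**Lemma 2.** Let $s\le H<H_*$, and let $x^*$ be a point of $\mathcal R$ closest to $\partial\mathcal S$. Then
$$\|x-x^*\|^2\le C_H\,h(x)\qquad\forall x\in\mathcal R.\tag{10}$$

*Proof.* Write $\varrho=\varrho(s)$. If $\varrho=0$, then $s=0$ or $\bar d=0$, so $\mathcal R$ is a singleton. Assume $\varrho>0$.

Let $\bar x\in\partial\mathcal S$ be nearest to $x^*$, at distance $d_*$, and put $\nu:=\nu_{\mathcal S}(\bar x)$. Then $\bar x=x^*+d_*\nu$. The vector $\nu$ is a normal of $\mathcal R$ at $x^*$, as seen from the function $-\|x-\bar x\|^2$ if $d_*>0$ and from $-h$ if $d_*=0$.

Let $z'\in\mathcal R$ be farthest from $o:=x^*-\varrho\nu$, at distance $D\ge\varrho$. Then $\nu':=(z'-o)/D$ is a normal at $z'$. By Lemma 1,
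$$\varrho^2\|\nu-\nu'\|^2\ge\|\varrho\nu-D\nu'\|^2=(D-\varrho)^2+D\varrho\|\nu-\nu'\|^2.$$
This forces $D=\varrho$, so $\mathcal R\subset o+\varrho\mathbb B$.

For $x\in\mathcal R$ and $e:=x-x^*$, this inclusion reads $2\varrho\,\nu^\top e\le-\|e\|^2$. Consequently,
$$\|e+R\nu\|^2\le R^2-(R/\varrho-1)\|e\|^2.$$
The interior of the ball in (4) does not meet $\partial\mathcal S$. Therefore,
$$\operatorname{dist}(\bar x+e,\partial\mathcal S)\ge R-\|e+R\nu\|\ge\frac{R-\varrho}{2R\varrho}\|e\|^2.$$
On the other hand, $\bar x+e=x+d_*\nu$ and $d_*\le\operatorname{dist}(x,\partial\mathcal S)$. By (5), the left side is thus at most $2\operatorname{dist}(x,\partial\mathcal S)\le2h(x)/\gamma$. Since $\varrho\le\varrho(H)$, (10) follows. ∎

### B. Construction of Input Profiles

A computation continues the input that is already committed, up to a horizon $H>0$ measured from the sampling time. Four designs are considered.

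- **(D1)** $H<H_*$ and $\lambda=\infty$. Continuations are measurable.
- **(D2)** Assumption 4 holds, $H<H_*$, and $\lambda=4\ell_0C_H$. Continuations are measurable.
- **(D3)** $(\delta,\ell)$ is admissible, $H<H_*$, and $\lambda=4\ell C_H$. Continuations are constant on consecutive intervals of length $\theta>0$, the last possibly truncated, where
$$2\ell M^2\theta^2<\delta,\qquad\theta\,(L_\alpha+2\ell C_H)\le\tfrac12.\tag{11}$$
- **(D4)** $(\delta,\ell)$ is admissible, $H<\sqrt{\delta/\ell}\,/M$, and $\lambda=0$. Continuations are constant.

Designs (D1) and (D2) allow $\delta_{\rm feas}=0$. In (D3), the margin limits the hold period $\theta$ but not the horizon $H$.

**Proposition 2.** Fix one of (D1)–(D4). For every $y\in\mathcal S$ and $s\in[0,H)$, each input that is $\lambda$-safe on $[0,s]$ from $y$ has a continuation of the stated type that makes it $\lambda$-safe on $[0,H]$ from $y$.

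*Proof.* *Design (D4).* Continue with any $v\in\mathcal K^{\delta,\ell}(y)$. As long as the state has remained in $\mathcal S$ and $t\le H$, we have $\|x(t)-y\|\le MH$. Hence $r(x(t),v)\le-\delta+\ell M^2H^2<0$, and (P) excludes an exit.

*Design (D3).* Take $x^*$ from Lemma 2 and apply any $v\in\mathcal K^{\delta,\ell}(x^*)$ on $[s,s+\theta]$. This choice does not depend on the disturbance. Fix a disturbance, and put $h_0:=h(x(s))$ and $\delta':=\delta-2\ell M^2\theta^2>0$. For $t\le s+\theta$ with $x([s,t])\subset\mathcal S$, inequality (10) gives
$$\|x(t)-x^*\|^2\le2C_Hh_0+2M^2\theta^2.$$
By (6),
$$r(x(t),v)\le-\delta'+2\ell C_Hh_0.\tag{12}$$
Then (3) yields $\frac{d}{dt}h\ge\delta'-2\ell C_Hh_0-L_\alpha h$. Variation of constants and (11) give, for such $t>s$,
$$h(x(t))>\bigl(1-(L_\alpha+2\ell C_H)(t-s)\bigr)h_0\ge h_0/2.\tag{13}$$
Property (P) applies at each such $t>s$ by (13). It also applies at $t=s$, because either $h_0>0$ or the right side of (12) is negative. The state therefore remains in $\mathcal S$ on $[s,s+\theta]$. Combining (12) and (13) gives $r(x(t),v)\le4\ell C_Hh(x(t))$ there. The extended input is $\lambda$-safe, and finitely many repetitions reach $H$.

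*Designs (D1) and (D2).* The plants (7) have the same Jacobian $J$ as (2), hence the same $H_*$ and $C_H$. The given input, with $w=0$, is safe for each of them. Their margins are positive, so Proposition 1 supplies admissible pairs. The preceding construction uses only safety of the committed input. It therefore gives safe continuations $(u_\varepsilon,w_\varepsilon)$ on $[s,H]$.

Along a sequence $\varepsilon\to0$, the signals $u_\varepsilon$ converge weak-$*$ in $L^\infty$ to a signal $u$. It takes values in $\mathcal U$ because $\mathcal U$ is closed and convex. Also, $w_\varepsilon\to0$ uniformly.

Now fix any admissible disturbance. The corresponding solutions $x_\varepsilon$ lie in $\mathcal S$ and are $(M+1)$-Lipschitz, so a subsequence converges uniformly to some $x$ with values in $\mathcal S$. Since $F$ is affine in $u$, the integral equation passes to the limit. Thus $x$ is the unique solution of (2) for $u$ and this disturbance. This proves (D1).

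For (D2), use the pairs from Proposition 1(ii), which share $\ell_0$. Then
$$r(x_\varepsilon,u_\varepsilon)-\nabla h(x_\varepsilon)w_\varepsilon-\lambda h(x_\varepsilon)\le0\quad\text{a.e. on }[s,H].$$
The left side converges weak-$*$ to $r(x,u)-\lambda h(x)$, which is therefore nonpositive almost everywhere. ∎

### C. Dynamic Event-Triggering Mechanism

Set $t_0=s_0=0$ and $s_k:=t_k+T$ for $k\ge1$. The $k$-th stored signal $u_k$ is defined on $[t_k,\infty)$. It is called *feasible* if

1. it agrees with $u_{k-1}$ on $[t_k,s_k)$ when $k\ge1$;
2. it is $\lambda$-safe on $[t_k,t_k+H]$ from $x(t_k)$;
3. it equals a constant $\bar u_k\in\mathcal U$ on $[t_k+H,\infty)$.

The constant $\bar u_k$ is arbitrary. In (D3) and (D4) we take it to be the last value of the continuation, so that (D4) holds one input per computation. The solver may return any feasible signal, for example one chosen to stay close to a continuous nominal law $u_{\rm des}:\mathcal S\to\mathcal U$.

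During the idle interval $[s_k,t_{k+1}]$, the controller monitors
$$c(t):=\max\Bigl\{t_k+H-t,\ -\frac{r(x(t),\bar u_k)}{a}\Bigr\}.\tag{14}$$
This is a remaining-time certificate in the spirit of [10]. The first term is the unexpired part of the profile. The second is the rescaled residual used in [1], and it can postpone a safety event beyond the end of the profile.

For $\kappa>0$ and $u_{\rm tol}\ge0$, the driving signals are
$$\psi_s:=\max\{0,\,T+\kappa-c\},\qquad\psi_p:=\max\{0,\,\|u-u_{\rm des}(x)\|-u_{\rm tol}\}.$$
As in [1], the two LIF states obey
$$\dot\xi_i=-\mu_i\xi_i+k_i\psi_i,\qquad\xi_i(s_k)=0,\qquad i\in\{s,p\},\tag{15}$$
with $\mu_i\ge0$, $k_i>0$, and thresholds $\Delta_i>0$. In units of time, the charging profile of [1] is
$$\Phi(\rho):=k_s\int_0^\rho e^{-\mu_s(\rho-\tau)}\tau\,d\tau.$$
It is strictly increasing on $[0,\infty)$ and satisfies $\Phi'(\rho)=-\mu_s\Phi(\rho)+k_s\rho$. The parameters are chosen so that
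$$2T+\kappa<H,\qquad0<\Delta_s\le\Phi(\kappa).\tag{16}$$

**Algorithm 1 (Dual-LIF filter with stored inputs).** Start with a feasible $u_0$, computed beforehand from $x_0$ as in [1]. For $k=0,1,\dots$:

1. From $s_k$, apply $u_k$ and integrate (15).
2. Let $t_{k+1}$ be the first time at which $\xi_s=\Delta_s$ or $\xi_p=\Delta_p$.
3. Sample $x(t_{k+1})$ and compute a feasible $u_{k+1}$ while $u_k$ remains applied.
4. At $s_{k+1}=t_{k+1}+T$, load $u_{k+1}$ and reset both LIF states.

## V. Safety and Execution Guarantees

We first verify that (14) bounds the remaining safe time from below.

**Lemma 3.** Suppose a feasible $u_k$ has been applied on $[t_k,t]$, $x([t_k,t])\subset\mathcal S$, and $c(t)>0$. Then $u_k$ is $\lambda$-safe on $[t,t+c(t)]$ from $x(t)$.

*Proof.* Let $t':=\max\{t,t_k+H\}$. Any admissible disturbance after $t$, joined to the actual past disturbance, is admissible from $t_k$. Feasibility therefore gives the claim on $[t,t']$.

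If $t+c(t)>t'$, the maximum in (14) is attained by its second term. As long as $x([t,\tau])\subset\mathcal S$,
$$r(x(\tau),\bar u_k)\le-a\,c(t)+a(\tau-t),$$
which is negative for $\tau<t+c(t)$. The input after $t'$ is $\bar u_k$. Hence (P) excludes an exit before $t+c(t)$, and $r\le0$ on $[t',t+c(t)]$. ∎

### A. Inter-Event Time Bounds

Let $\bar\psi_p$ be the maximum of $\psi_p$ over $\mathcal S\times\mathcal U$. Let $t_p\in(0,\infty]$ be the time at which the solution of $\dot\xi=-\mu_p\xi+k_p\bar\psi_p$, $\xi(0)=0$, reaches $\Delta_p$. Define
$$t_s:=H-2T-\kappa+\Phi^{-1}(\Delta_s),\qquad t_{\rm idle}:=\min\{t_s,t_p\}.$$
The following lemma adapts the LIF comparison arguments of [1] to the certificate (14).

**Lemma 4.** Suppose (16) holds, $t$ belongs to the $k$-th idle interval, and $x([s_k,t])\subset\mathcal S$. Then $c(t)\ge T$. If $t<s_k+t_{\rm idle}$, both LIF states are strictly below their thresholds at $t$.

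*Proof.* Both terms in (14) are $1$-Lipschitz in time on $[s_k,t]$, and hence so is $\psi_s$. The first term and $s_k\le t_k+T$ give
$$\psi_s(\tau)\le\max\{0,\ \tau-s_k-(H-2T-\kappa)\},\qquad\tau\in[s_k,t].\tag{17}$$
In particular, $\psi_s(s_k)=0$. Since $\Phi'\ge0$ and $\dot\psi_s\le1$, almost everywhere we have
$$\tfrac{d}{d\tau}\bigl(\xi_s-\Phi(\psi_s)\bigr)\ge-\mu_s\xi_s+k_s\psi_s-\Phi'(\psi_s)=-\mu_s\bigl(\xi_s-\Phi(\psi_s)\bigr).$$
It follows that $\Phi(\psi_s)\le\xi_s\le\Delta_s\le\Phi(\kappa)$. Thus $\psi_s(t)\le\kappa$, which gives $c(t)\ge T$.

Inserting (17) in (15) yields
$$\xi_s(t)\le\Phi\bigl(\max\{0,\ t-s_k-(H-2T-\kappa)\}\bigr),$$
which is less than $\Delta_s$ for $t<s_k+t_s$. Scalar comparison with $\psi_p\le\bar\psi_p$ gives $\xi_p(t)<\Delta_p$ for $t<s_k+t_p$. ∎

### B. Safety, Completeness, and Execution Rate

**Theorem 1.** Suppose Assumptions 1–3 hold, fix one of the designs (D1)–(D4), and let (16) hold. For every $x_0\in\mathcal S$ and every admissible disturbance, a feasible signal of the chosen design exists initially and at every initiation. Whichever feasible signals are returned, the execution of Algorithm 1 is defined on $[0,\infty)$ and satisfies $x(t)\in\mathcal S$ for all $t\ge0$. If $\lambda<\infty$, it also satisfies $r(x,u)\le\lambda h(x)$ almost everywhere. There is no Zeno behavior, and the number of initiations in $[0,t]$ satisfies
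$$N_i(t)\le1+\Bigl\lfloor\frac{t}{T+t_{\rm idle}}\Bigr\rfloor.\tag{18}$$
In particular, suitable parameters exist in the following cases.

(a) For every $T<H_*/2$, using stored profiles, even if $\delta_{\rm feas}=0$. The profiles can be piecewise constant if $\delta_{\rm feas}>0$. The constant $\lambda$ can be finite if $\delta_{\rm feas}>0$ or Assumption 4 holds.

(b) Using one constant input per computation and $\lambda=0$, if Assumption 4 holds and
$$0<T<\frac1{2M}\sqrt{\frac{\min\{\delta_{\rm feas},\delta_0\}}{\ell_0}}.$$

*Proof.* Proposition 2 with $s=0$ provides $u_0$. Suppose the execution has been constructed in $\mathcal S$ up to $t_k$ and $u_k$ is feasible. The applied input on $[t_k,t_{k+1}+T)$ is $u_k$. By feasibility, the state lies in $\mathcal S$ on $[t_k,s_k]$.

At any time $t$ of the idle interval up to which the state has remained in $\mathcal S$, Lemma 4 gives $c(t)\ge T$. By Lemma 3, $u_k$ is then $\lambda$-safe on $[t,t+T]$ from $x(t)$. No exit can occur at such a time. The state constraint and the residual inequality consequently hold throughout the idle interval, whether it is bounded or not.

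If $t_{k+1}<\infty$, the same conclusion at $t=t_{k+1}$ shows that the committed input is $\lambda$-safe on $[t_{k+1},t_{k+1}+T]$ from the new sample. The plant is time invariant, so Proposition 2 with $s=T$ provides a feasible $u_{k+1}$. This completes the induction.

By Lemma 4, each idle interval lasts at least $t_{\rm idle}>0$, and each computation lasts $T$. Events therefore cannot accumulate, the execution covers $[0,\infty)$, and (18) holds.

For (a), choose $H\in(2T,H_*)$ and $\kappa<H-2T$, and use (D1), (D2), or (D3). For (b), use (D4) with the pair from Proposition 1(ii). ∎

**Remark 1.** With the pair from Proposition 1(i), design (D4) requires $H<\delta_{\rm feas}/a$. Taking $aH$ and $a\kappa$ as the tightening and trigger width in [1] recovers its parameter condition and execution bound for the choice $a=b=L_rM$. In (D2), $\lambda=O(\bar dH)$ as $H\to0$. An arbitrarily small steepening of $\alpha$ thus permits a positive latency at zero margin.

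**Remark 2.** If computations may overlap, as with a pure input delay, safety can be maintained for every $T<H_*$. Choose $H\in(T,H_*)$, begin with an input that is safe on $[0,H]$, and sample at the times $j(H-T)$. At each later sample, the committed input is safe for $T$ more seconds, and Proposition 2 extends it to $H$ seconds.

### C. Sharpness of the Latency Bounds

The bounds in parts (i) and (ii) below hold for every controller in Definition 2. This includes controllers that infer information from the absence of an event.

**Theorem 2.** In (i) and (ii), let $\bar d>0$, compute $H_*$ with $\sigma_\pm=\mu$ and $L_J=0$, and suppose $2T>H_*$.

(i) Let $\mathcal S$ be a ball and let the plant be linear with $A+A^\top=2\mu I$. For any $B$, $\mathcal U$, and $x_0\in\mathcal S$, no controller with latency $T$ keeps the state in $\mathcal S$ for all admissible disturbances.

(ii) Let $n\ge2$, $\mu\ge0$, and let $\mathcal S$ be any strictly convex set satisfying Assumption 2. The plant $\dot x=\mu x+u+d$ with $\mathcal U=-(\mu\mathcal S+\mathcal W)$ satisfies Assumptions 1 and 3. There is an $x_0\in\mathcal S$ from which no controller with latency $T$ keeps the state in $\mathcal S$ for all admissible disturbances.

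(iii) For $0<\delta\le1/2$, consider
$$\dot x=\Omega x+u+d,\quad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad\mathcal U=(1+\delta)\mathbb B,\quad\bar d=1,$$
with $h(x)=(1-\|x\|^2)/2$ and $\alpha(s)=s$. Assumptions 1–4 hold and $\delta_{\rm feas}=\delta$. Let $\theta>\sqrt{24\delta}$. Under one fixed admissible disturbance, every piecewise constant input whose holds last at least $\theta$ lets the state leave $\mathcal S$.

*Proof.* In (i) and (ii), $e^{At}$ is $e^{\mu t}$ times an orthogonal matrix. Under a fixed input, the states reachable from a point in time $2T$ therefore form a ball of radius
$$\bar\varrho:=\varrho(2T)=\bar d\int_0^{2T}e^{\mu t}dt>R.$$
Moreover, if a disturbance produces $t_1<\infty$, then all disturbances agreeing with it up to $t_1$ produce the same input on $[0,t_1+2T)$, because $t_2\ge t_1+T$.

(i) If some disturbance produces $t_1<\infty$, its continuations fill a ball of radius $\bar\varrho$ at time $t_1+2T$. Otherwise, the input is independent of the disturbance, and such a ball is filled at time $2T$. In either case the ball is not contained in $\mathcal S$, whose radius is $R$.

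(ii) At $x\in\mathcal S$, take $u=-\mu x+\bar d\,\nabla h^\top/\|\nabla h\|$, omitting the second term where $\nabla h=0$. This input lies in $\mathcal U$ and gives $r=-\alpha(h)\le0$, so Assumption 3 holds.

By maximality of $R$, there is $x_0\in\partial\mathcal S$, with $\nu:=\nu_{\mathcal S}(x_0)$, such that
$$x_0-\bar\varrho\nu+\bar\varrho\,\mathbb B\not\subset\mathcal S.\tag{19}$$
Suppose a controller keeps the state in $\mathcal S$ from $x_0$, and set $\zeta:=\nu^\top(x-x_0)$. Every $u\in\mathcal U$ satisfies $\nu^\top u\ge-\mu\nu^\top x_0-\bar d$. Thus
$$\dot\zeta\ge\mu\zeta\quad\text{whenever }d=\bar d\nu.\tag{20}$$

We claim that, for every $\varepsilon>0$, some disturbance gives $t_1<\infty$ and $\zeta(t_1)\ge-\varepsilon$. Under $d\equiv\bar d\nu$, inequality (20) gives $\zeta\ge0$, and strict convexity forces $x\equiv x_0$. If $t_1<\infty$ for this disturbance, the claim holds.

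Otherwise, the initial stored signal equals $-\mu x_0-\bar d\nu$ almost everywhere. For $d\equiv\bar d\nu'$ with a unit vector $\nu'\ne\nu$, the state up to $t_1$ is then $x_0+\varrho(t)(\nu'-\nu)$. Since $\varrho(t)\to\infty$, safety requires $t_1<\infty$ and $\varrho(t_1)\|\nu'-\nu\|\le\operatorname{diam}\mathcal S$. Hence
$$\zeta(t_1)=-\tfrac12\varrho(t_1)\|\nu'-\nu\|^2\ge-\tfrac12\operatorname{diam}(\mathcal S)\,\|\nu'-\nu\|.$$
Taking $\nu'$ close to $\nu$ proves the claim.

The continuations of such a disturbance fill a ball $z_\varepsilon-\bar\varrho\nu+\bar\varrho\,\mathbb B\subset\mathcal S$ at time $t_1+2T$, where $z_\varepsilon$ is reached by continuing with $d=\bar d\nu$. By (20), $\nu^\top(z_\varepsilon-x_0)\ge-\varepsilon e^{2\mu T}$. Compactness and strict convexity give $z_\varepsilon\to x_0$ as $\varepsilon\to0$. Since $\mathcal S$ is closed, this contradicts (19).

(iii) Here $\max_u\{-r(x,u)\}=\delta\|x\|+(1-\|x\|^2)/2$, whose minimum on $\mathcal S$ is $\delta$. Let $d(t)=p(t):=(\cos t,\sin t)^\top$. Then $\frac{d}{dt}(p^\top x)=1+p^\top u$. During a hold of length $\tau\ge\theta$, the quantity $p^\top x$ increases by at least
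$$\tau-2(1+\delta)|\sin(\tau/2)|\ge\tau\Bigl[1-(1+\delta)\max\Bigl\{\frac1{1+\theta^2/24},\frac1\pi\Bigr\}\Bigr].$$
This uses $z/\sin z\ge1+z^2/6$ on $(0,\pi)$ and $|\sin z|/z\le1/\pi$ for $z\ge\pi$. The bracket is a positive constant, so $p^\top x$ is unbounded. ∎

For the plants in (i) that satisfy Assumption 3, and for those in (ii), the supremum of the admissible latencies is thus exactly $H_*/2$. In (iii), the constants $M,\delta_0,\ell_0$ can be chosen independently of $\delta$. Holds last at least $T$ in design (D4), so the square root in Theorem 1(b) is optimal.

## VI. Numerical Example

The bounds are evaluated for the spacecraft terminal-approach model of [1]. The values below come from closed-form expressions, not from simulation. The data are
$$A=\begin{bmatrix}0&0&0.02&0\\0&0&0&0.02\\1.815\times10^{-4}&0&0&0.0022\\0&0&-0.0022&0\end{bmatrix},\qquad B=0.1\begin{bmatrix}0\\I_2\end{bmatrix},\qquad P=\begin{bmatrix}1.25&0.25\\0.25&0.375\end{bmatrix}\otimes I_2,$$
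with $h(x)=1-x^\top Px$, $\alpha(s)=0.5s$, $\mathcal U=[-1,1]^2$, and $\bar d=0.005$. The values reported in [1] are $\delta_{\rm feas}\approx0.01626$ and $a=b\approx0.13386$. Condition (1) then requires $T<0.061$ s.

The eigenvalues of $P$ are $p_{\min}\approx0.30861$ and $p_{\max}\approx1.31639$, so the ellipsoid has rolling radius $R=\sqrt{p_{\min}}/p_{\max}\approx0.4220$. The symmetric part of $A$ gives $\sigma_\pm\approx\pm0.010091$ and $\mu\approx0.030272$. By (9), $H_*\approx41.9$ s. Theorem 1(a) therefore certifies safety with piecewise constant profiles for every $T\le20.9$ s, which is more than $340$ times the latency allowed by (1).

The execution bound also improves. Take $T=0.05$ s, $H=41$ s, $\Delta_s=\Phi(\kappa)$, and a performance threshold with $t_p=\infty$. Then (18) allows at most $3$ initiations in $120$ s. The corresponding bound in [1] exceeds $1600$ for every tuning, since its guaranteed spacing is below $\delta_{\rm feas}/a-T\approx0.0715$ s. Both figures are worst-case bounds; the simulated run in [1] had four safety-triggered computations.

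## VII. Discussion

Theorem 1(a) concerns latency and the number of computations, not arithmetic cost. The time $T$ must cover the construction of a whole profile. In (D3), each piece requires a closest reachable point and an element of (6), which is more work than one quadratic program. At zero margin, the profile is obtained as a weak limit, and no finite algorithm is claimed. Theorem 1(b) needs only one convex program in $m+1$ variables per computation.

The steepening of $\alpha$ in (D2) cannot be omitted. Consider the planar plant $\dot x=-5x+u+d$ with $\mathcal U=\mathbb B$, $\bar d=5$, $h=(1-\|x\|^2)/2$, and $\alpha(s)=2s$. Its residual is
$$r=-(2\|x\|-1)^2+\|x\|+x^\top u.$$
Assumptions 1–4 hold, and on the circle $\|x\|=1/2$ the inequality $r\le0$ forces $u=-2x$. Let $x_0$ lie on this circle. For any input fixed on $[0,T)$, admissible disturbances can produce both $x\equiv x_0$ and $x=e^{\Omega t}x_0$. Hence $r\le0$ cannot be guaranteed at any positive latency.

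The shape of the disturbance set also matters. Let $\dot x=u+d$, $\mathcal U=\mathcal W=[-1,1]^2$, and $\mathcal S=\mathbb B$. The robust CBF condition for this square disturbance set holds with zero margin. From $x_0=(1,0)^\top$, the disturbances $(1,\pm1)^\top$ both keep $x_1\ge1$ and give different values of $x_2$ under a common input. At least one of the two solutions leaves $\mathcal S$, so no positive latency is admissible.

## VIII. Conclusion

For control-affine plants with ball-bounded disturbances and the stated regularity, the delay-free robust CBF condition suffices for a dual-LIF filter with stored input profiles to tolerate every latency below $H_*/2$. This threshold is exact for the linear plants identified after Theorem 2. With smoother barrier data and one held input per computation, a latency of order $\sqrt{\delta_{\rm feas}}$ is admissible for small margins, and this order is optimal in the worst case.

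The results rely on exact state measurements and a known bound on the computation time. Measurement error, efficient computation of profiles, and the exact latency threshold for other plants remain open.

## Appendix: Technical Proofs

### A. Proof of Proposition 1

(i) Choose $v\in\mathcal U$ with $r(y,v)\le-\delta_{\rm feas}$. For $x\in\mathcal S$, Young's inequality gives
$$r(x,v)\le-\delta_{\rm feas}+L_r\|x-y\|\le-\frac{\delta_{\rm feas}}2+\frac{L_r^2}{2\delta_{\rm feas}}\|x-y\|^2.$$

(ii) Apart from $\delta$, all constants below depend only on the data listed in the proposition. Take $M$ to be determined by those data. Decrease $\rho_0$ so that the regularity in Assumption 4 holds near $\mathcal O$ and $h(\mathcal O)$.

*Smoothing the norm.* The function $\alpha(h)+\|\nabla h\|$ has a positive minimum on $\mathcal S$. Hence there is $\eta>0$ such that $\alpha(h(x))\ge2\eta M$ whenever $x\in\mathcal S$ and $\|\nabla h(x)\|\le\eta$. Define
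$$\chi(p):=\begin{cases}\|p\|,&\|p\|\ge\eta,\\(\|p\|^2+\eta^2)/(2\eta),&\|p\|<\eta.\end{cases}$$
This function has a Lipschitz gradient and satisfies $\chi(p)\ge\|p\|$. Let $\tilde r$ be the residual with $\chi(\nabla h)$ in place of $\|\nabla h\|$. Then $\tilde r\ge r$, with equality where $\|\nabla h\|\ge\eta$. At the other points of $\mathcal S$, $\tilde r\le\eta M-2\eta M$ for all inputs. With $\delta_0:=\eta M$ and $\delta:=\min\{\delta_{\rm feas},\delta_0\}$, we obtain
$$\min_{v\in\mathcal U}\tilde r(x,v)\le-\delta\qquad\forall x\in\mathcal S.$$

*Extending feasibility to $\mathcal O$.* Let $L$ be a Lipschitz constant of $\tilde r(\cdot,v)$ on $\mathcal O$, uniform in $v$. For $\omega=(v,\beta)\in\mathcal V:=\mathcal U\times[0,L/\gamma]$, put
$$q(x,\omega):=\tilde r(x,v)+\beta h(x).$$
For $x\in\mathcal O\setminus\mathcal S$, choose $v$ with $\tilde r\le-\delta$ at a nearest point of $\mathcal S$, and take $\beta=L/\gamma$. By (5), $q(x,\omega)\le-\delta$. For $x\in\mathcal S$, take $\beta=0$. Thus $\min_{\omega\in\mathcal V}q(x,\omega)\le-\delta$ on all of $\mathcal O$.

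*Exchanging the extrema.* Fix $y\in\mathcal S$, and let
$$\hat q(x,\omega):=q(y,\omega)+\nabla_xq(y,\omega)(x-y).$$
Both $q$ and $\nabla_xq$ are bounded and Lipschitz in $x$ on $\mathcal O$, uniformly in $\omega$. We can therefore choose $\ell_0$, independently of $y$ and $\omega$, such that
$$|q-\hat q|\le\tfrac{\ell_0}2\|x-y\|^2\ \ \text{for }x\in\mathcal O,\qquad\hat q-\tfrac{\ell_0}2\|x-y\|^2\le-\delta_0\ \ \text{for }\|x-y\|\ge\rho_0.\tag{21}$$
The first bound is Taylor's estimate when $\|x-y\|\le\rho_0$ and follows from boundedness otherwise. The second holds for large $\ell_0$ because $\hat q$ grows at most linearly.

Set $Q(x,\omega):=\hat q(x,\omega)-\frac{\ell_0}2\|x-y\|^2$. By (21), $\min_\omega Q(x,\omega)\le-\delta$ for every $x\in\mathbb R^n$. The function $Q$ is continuous, concave in $x$, and affine in $\omega$, and $\mathcal V$ is compact and convex. Under these conditions, the minimax theorem [18] gives $\min_\omega\sup_xQ=\sup_x\min_\omega Q$. Hence some $\omega=(v,\beta)\in\mathcal V$ satisfies the convex quadratic constraint
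$$\sup_xQ(x,\omega)=q(y,\omega)+\frac1{2\ell_0}\|\nabla_xq(y,\omega)\|^2\le-\delta.$$
For any such $\omega$ and all $x\in\mathcal S$,
$$r(x,v)\le q(x,\omega)\le Q(x,\omega)+\ell_0\|x-y\|^2\le-\delta+\ell_0\|x-y\|^2.$$
Thus $v\in\mathcal K^{\delta,\ell_0}(y)$. ∎

### B. Proof of Lemma 1

Let a disturbance $d$ produce a solution $x$ with $x(s)=z$. Let $p$ solve $\dot p=-J(x,u)^\top p$ with $p(s)=\nu$; it never vanishes. For any admissible $\tilde d$ and $\varepsilon\in[0,1]$, the disturbance $d+\varepsilon(\tilde d-d)$ is admissible. Differentiating the function maximized at $z$ with respect to $\varepsilon$ at zero, and using the variational equation, gives
$$\int_0^sp^\top(\tilde d-d)\,dt\le0.$$
Therefore $d=\bar d\,\nu(t)$ almost everywhere, where $\nu(t):=p(t)/\|p(t)\|$. This is Pontryagin's condition, also used to describe reachable sets in [13]. The pair $(x,\nu)$ satisfies
$$\dot x=F(x,u)+\bar d\nu,\qquad\dot\nu=E(J(x,u),\nu),\qquad E(J,\nu):=-(I-\nu\nu^\top)J^\top\nu.$$

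Construct $(x'(t),\nu'(t))$ in the same way from $(z',\nu')$. Both solutions start at $y$, use the same input, and remain in $\mathcal S$. Set $X:=\|x-x'\|$ and $Y:=\|\nu-\nu'\|$. For a common matrix $J=J(x,u)$, the identity $1-\nu^\top\nu'=Y^2/2$ gives
$$(\nu-\nu')^\top\bigl(E(J,\nu)-E(J,\nu')\bigr)=-(\nu-\nu')^\top J(\nu-\nu')+\tfrac12\bigl(\nu^\top J\nu+\nu'^\top J\nu'\bigr)Y^2\ge-(\sigma_+-\sigma_-)Y^2.$$
Replacing $J(x,u)$ by $J(x',u)$ changes $E(\cdot,\nu')$ by at most $L_JX$. The mean value theorem on $\operatorname{conv}\mathcal S$ gives $(x-x')^\top(F(x,u)-F(x',u))\le\sigma_+X^2$. Consequently, almost everywhere,
$$\dot X\le\sigma_+X+\bar dY,\qquad\dot Y\ge-(\sigma_+-\sigma_-)Y-L_JX.$$
These inequalities remain valid on the zero sets of $X$ and $Y$, since an absolutely continuous function has zero derivative almost everywhere on its zero set. Combining them with (8) yields
$$\tfrac{d}{dt}(X-\varrho Y)\le(\sigma_++L_J\varrho)X-\bigl(\dot\varrho-\bar d-(\sigma_+-\sigma_-)\varrho\bigr)Y=(\sigma_++L_J\varrho)(X-\varrho Y).$$
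Since $X(0)=\varrho(0)=0$, Grönwall's inequality gives $X(s)\le\varrho(s)Y(s)$. ∎
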